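\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{The Delay Value of Sensing in Cooperative Relaying With Strong Multi-Packet Reception: A Heavy-Traffic Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M\ge2$ sources with Bernoulli arrivals of known rates that send, in randomly assigned time slots, to a destination with multi-packet reception (MPR), helped by one half-duplex relay. When MPR is strong enough, a relay that senses the channel carries no more traffic than one that does not. We ask how much delay sensing saves when both relays are operated optimally. We assume that every source tolerates the relay's interference, and that the relay's link is at least as good as one of the direct links. The arrival rates lie at distance $\ep$ from an interior point of the capacity face on which all sources are saturated. We show that the minimum average delay has the same explicit leading term, of order $1/\ep$, whether the relay knows all queue lengths, senses the channel, or only learns which packets were acknowledged. We then determine the exact order of the next term. If all sources have the same workload weight, as happens with identical links, it is $\log(1/\ep)$ with sensing and $\log^2(1/\ep)$ without. Otherwise, it is $\ep^{-2/3}$ with sensing and $\ep^{-2/3}\log^{1/3}(1/\ep)$ without. The schemes that achieve these orders use interference to shift backlog among the sources. In symmetric networks, their leading term is smaller, by a factor that grows at least linearly in $M$, than that of the known fixed-probability schemes with dummy packets.
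\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{ursty} sources leave part of their time slots unused, and a cognitive relay can forward their lost packets in those slots at no cost in spectrum. To find the idle slots, the relay has to sense the channel. A destination with multi-packet reception (MPR) offers an alternative, since the relay can then transmit on top of a source. It is therefore useful to know what is lost by removing the sensor.

In \cite{sadek}, the authors introduced a time division multiple access (TDMA) protocol in which the relay uses only the idle slots. The delay of this type of cooperation was analyzed in \cite{rong}, and relays with MPR and prescribed access rules were studied in \cite{pappas}. In \cite{salman}, Salman, El-Keyi, Nafie, and Hasna proposed a sensing-based cooperative (SBC) scheme and a decision-based cooperative (DBC) scheme, the latter without sensing. In both, the relay interferes with each source with a fixed probability. The authors gave a condition under which the two schemes have the same maximum stable throughput for one source. They also observed, from approximate delay formulas, that SBC can have a lower delay even when the stability regions agree. This observation concerns two particular schemes, and it leaves open whether sensing itself is needed for low delay.

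Access with limited information has been studied in several other models. In \cite{zhao}, the delays of random access with and without sensing were compared after tuning the transmission probabilities. In \cite{stahlbuhk}, the authors bounded the throughput of a user that infers the queue of an uncooperative user from ternary feedback. In \cite{mohan}, the empty/nonempty status of the queues was shown to suffice for throughput optimality in certain interference graphs, and for minimum total backlog in some small ones. In \cite{zhou}, the authors studied when threshold feedback gives asymptotically optimal load balancing.

Much more is known when the queue lengths are observed. Flexible resources then behave in heavy traffic as a single pooled server \cite{harrison,stolyar,eryilmaz}; see \cite{xie} for recent work on mean response time. Safety stocks \cite{meyn} and MaxWeight scheduling \cite{hurtado} come within $O(\log(1/\ep))$ of the optimum in their respective models, where $\ep$ is the distance to capacity. These results do not apply to the relay of \cite{salman}, which sees neither the arrivals nor the source queue lengths, and which cannot reassign a slot.

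In this paper, we minimize the average delay in the network of \cite{salman} over all relay policies, with and without sensing. We work under assumptions (A1)--(A3) of Section~\ref{sec:model}. They require, mainly, that every source tolerates interference and that the arrival rates approach an interior point of the face on which all sources are saturated. The number of sources $M\ge2$ is fixed and $\ep\to0$. Our contributions are the following.
\begin{itemize}
\item We find the leading term of the minimum delay. A relay without sensing, and with a buffer of constant size, attains the same leading term as a relay that knows every queue length.
\item We give matching upper and lower bounds on the order of the second term. The order depends on whether certain weights $c_i$, computed from the links, are all equal. If they are, it is $\log(1/\ep)$ with sensing and $\log^2(1/\ep)$ without. If they are not, it is $\ep^{-2/3}$ with sensing and $\ep^{-2/3}\log^{1/3}(1/\ep)$ without.
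\item We show that in symmetric networks the SBC and DBC schemes, with the dummy packets used in their analysis, miss the optimal leading term by a factor at least proportional to $M$, whatever their probabilities.
\end{itemize}
The workload and its quadratic drift are standard tools \cite{harrison,eryilmaz}, and so is the idea of safety stocks \cite{meyn}. One of our lower bounds adapts the change of measure used in quickest detection \cite{lai}. To our knowledge, the sharp second-order costs of observing only idle slots, or only acknowledgements, are new.

Section~\ref{sec:model} gives the model. Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:scheme} presents the scheme that meets them. Section~\ref{sec:num} evaluates an example. Section~\ref{sec:main} states the resulting value of sensing, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

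The network has sources $s_1,\dots,s_M$, a half-duplex relay, and a destination. Each slot is assigned to $s_i$ with probability $w_i>0$, independently of the past, and its owner is announced when it begins. Packets arrive at $s_i$ at the ends of slots according to independent Bernoulli processes with rates $\lambda_i$. At the beginning of slot $t$, source $s_i$ holds $Q_i(t)$ packets and the relay holds $R(t)$ packets in total. The system starts empty. The owner transmits whenever its queue is nonempty. Otherwise the slot is \emph{idle}.

First, we describe the links. In each slot the relay listens, sends a stored packet, or sends a dummy packet. Given the owner $s_i$, whether it transmits, and the relay's action, the outcome is independent of the past and of the arrivals.
\begin{itemize}
\item If $s_i$ transmits and the relay listens, the destination decodes with probability $d_i$. With probability $T_i$, only the relay decodes, and it takes over the packet. The packet thus leaves $s_i$ with probability $a_i=d_i+T_i$.
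\item If both transmit, the destination decodes the source with probability $g_i$, the relay with probability $h_i$, and both with probability $b_i$.
\item If the relay transmits alone, it succeeds with probability $f$.
\end{itemize}
A dummy packet interferes like any other packet, but it is not acknowledged and does not change $R$. In the notation of \cite{salman}, $d_i=f_{s_id}$, $g_i=g^r_{s_id}$, $h_i=g^{s_i}_{rd}$, and $f=f_{rd}$.

Next, we describe the policies. A \emph{decision-based} policy chooses each action, possibly at random, from the current owner and all past owners, actions, and outcomes. The outcome records only which packets were acknowledged and by whom, so a failed source transmission looks like silence. A \emph{sensing-based} policy also learns, before acting, whether the slot is idle. Policies may depend on all system parameters, including the $\lambda_i$. We measure the average backlog
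\begin{equation}
L=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E\Big[R(t)+\sum_iQ_i(t)\Big],
\end{equation}
and call a policy stable if $L<\infty$. Following Little's law, the average delay is $L/\sum_i\lambda_i$.

Define
\begin{equation}\label{eq:c}
c_i=\frac{T_i+h_i}{a_i-g_i},\qquad r_i=c_ia_i-T_i=c_ig_i+h_i,
\end{equation}
and $\bar r=\sum_iw_ir_i$. Number the sources so that $c_1=\max_ic_i$. We assume the following.
\begin{itemize}
\item[(A1)] For every $i$, we have $g_i\le d_i$, $h_i\le f$, $T_i>0$, and $a_i<1$. All four outcomes of a simultaneous transmission have positive probability.
\item[(A2)] Every source tolerates interference, that is,
\begin{equation}\label{eq:tol}
f-h_i<\frac{g_i(T_i+f)}{T_i+d_i}\quad\text{for all }i.
\end{equation}
Moreover, $f\ge d_i$ for at least one $i$.
\item[(A3)] $\lambda_i=(1-\ep/\bar r)\lambda_i^*$, where $w_ig_i<\lambda_i^*<w_ia_i$ and $\sum_ic_i\lambda_i^*=\bar r$.
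\end{itemize}
Inequality \eqref{eq:tol} is the strict form of the first condition in \cite[Theorem~1]{salman}, and it is equivalent to $r_i>f$. If $f\ge d_i$, then $c_ia_i>T_i+d_i=a_i$. Hence (A2) gives $c_1>1$. One point that satisfies (A3) is $\lambda_i^*=w_ir_i/c_i$.

Throughout, $\ep>0$ is sufficiently small. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $M$, the links, the $w_i$, and the $\lambda_i^*$. We put $\ell=1$ for the sensing-based class and $\ell=\log(1/\ep)$ for the decision-based class, and
\begin{equation}\label{eq:psi}
\psi=\begin{cases}\ell\log(1/\ep),&c_1=\dots=c_M,\\ (\ell/\ep^2)^{1/3},&\text{otherwise.}\end{cases}
\end{equation}

\section{Lower Bounds on the Average Delay}\label{sec:lower}

In this section, we first reduce the network to a scalar workload. We then bound the delay of the fixed-probability schemes and of the two policy classes.

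\subsection{Workload Analysis}

The workload is $W(t)=R(t)+\sum_ic_iQ_i(t)$. By \eqref{eq:c}, a slot in which $s_i$ transmits removes $r_i$ units of work on average, whether the relay listens or sends a stored packet. In general, write the expected work removed as $r_i-U_t$, and call $U_t$ the \emph{waste}. It equals $h_i$ if a dummy packet meets a source packet. In an idle slot it equals $r_i-f$ or $r_i$. In all other slots it is zero. By (A2), a nonzero waste is at least $\gamma$. The increment of the workload is
\begin{equation}\label{eq:W}
\Delta_t=W(t+1)-W(t)=-\ep+U_t+\xi_t,
\end{equation}
where the $\xi_t$ are bounded martingale differences. In particular, no policy is stable if $\sum_ic_i\lambda_i>\bar r$.

Define $\alpha_i^*\in(0,1)$ by $\lambda_i^*=w_i(a_i-\alpha_i^*(a_i-g_i))$, and let
\begin{align}
\sigma^2={}&\sum_ic_i^2\lambda_i^*(1-\lambda_i^*)+\sum_iw_i\alpha_i^*\big(c_i^2g_i+2c_ib_i+h_i\big)\nonumber\\
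&+\sum_iw_i(1-\alpha_i^*)\big(c_i^2d_i+(c_i-1)^2T_i\big)-\bar r^2.\label{eq:sigma}
\end{align}
This is the variance of $\Delta_t$ at $\ep=0$ when no queue is empty and the relay interferes with $s_i$ with probability $\alpha_i^*$.

Time averages need not converge under a general policy. We therefore write $\av{Y}$ for the limit of $n^{-1}\sum_{t<n}\E Y_t$ along a fixed free ultrafilter. This limit is linear and monotone, and for bounded $Y$ it is unchanged by a time shift. It is at most the limit superior, with equality for some ultrafilter. Let $u(y)=\av{U\ind{W\ge y}}$, which is nonincreasing in $y$.

\begin{lemma}\label{lem:work}
Every stable policy, even one that observes all queue lengths, satisfies
\begin{gather}
\av{U}=\ep,\qquad |\av{\Delta^2}-\sigma^2|\le C\ep,\label{eq:flow}\\
\av{\ind{y\le W\le y+1}}\le C\ep\quad\text{for all }y\ge0,\label{eq:dens}\\
\av{W}\ge\frac{\sigma^2}{2\ep}-C+\frac1\ep\sum_{y=1}^\infty u(y).\label{eq:lb}
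\end{gather}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Since $c_1>1$, we have $L\ge\av{W}/c_1$. Thus every policy obeys
\begin{equation}\label{eq:ulb}
L\ge\frac{\sigma^2}{2c_1\ep}-C.
\end{equation}
All stable policies have the same average waste. What matters in \eqref{eq:lb} is how much work is present when the waste occurs.

\subsection{Fixed-Probability Schemes}

\begin{proposition}\label{prop:fixed}
Consider the SBC or DBC scheme of \cite{salman} with any probabilities, where the relay sends a dummy packet if it decides to interfere from an empty queue. Then
\begin{equation}\label{eq:fixed}
L\ge\frac1\ep\Big(\sum_i\sqrt{w_i(r_i-f)(1-\lambda_i)}\Big)^2-M.
\end{equation}
\end{proposition}
\begin{proof}
We may assume $L<\infty$. Each source queue has a constant service probability $\mu_i>\lambda_i$. In steady state it is empty with probability $p_i=1-\lambda_i/\mu_i$, and its mean is $(1-\lambda_i)(1/p_i-1)$. By \eqref{eq:flow}, $\sum_iw_ip_i(r_i-f)\le\ep$. The Cauchy--Schwarz inequality gives \eqref{eq:fixed}.
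\end{proof}

Suppose that the network is symmetric, i.e., the links, the $w_i$, and the $\lambda_i$ are identical. The coefficient of $1/\ep$ in \eqref{eq:fixed} is then at least $(M-1)(r_1-f)$, whereas $\sigma^2\le c_1^2+(c_1+1)^2$ for all $M$.

\subsection{General Policies}

Given the past at some time, define the \emph{saturated copy} of the system from that time on. In the copy every owner transmits, the source queues may become negative, and a sensing relay is always told that the slot is busy. The policy is extended arbitrarily to histories that cannot occur. The copy has two useful properties. First, it can be coupled to agree with the real system until the first idle slot. Second, its owners, actions, and outcomes are independent of its arrivals.

The next lemma says that a relay without sensing rarely gets away with only a few idle slots.

\begin{lemma}\label{lem:idle}
Let $n\ge\ep^{-1/3}$. Under a policy of either class, consider the event that $[t+n,t+2n)$ contains an idle slot while the total waste in $[t,t+2n)$ is less than $\gamma\ell$. For a suitable $\gamma$, its conditional probability given the past at time $t$ tends to zero uniformly as $\ep\to0$.
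\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{proposition}\label{prop:lower}
If $M\ge2$, every policy of either class satisfies $L\ge\sigma^2/(2c_1\ep)+\gamma\psi$.
\end{proposition}
\begin{proof}
We may assume that the policy is stable.

\emph{Unequal weights.} Take $j$ with $c_j<c_1$. Then
\[
L\ge\av{W}/c_1+(1-c_j/c_1)\av{Q_j},
\]
so we are done if $\av{Q_j}\ge\psi/10$. Otherwise $\av{\ind{Q_j\le\psi}}\ge0.9$.

A binomial variable with parameters $n$ and $\lambda_j$ has atoms of size at most $C/\sqrt n$. Using the saturated copy from $t+n$, the probability that $[t+n,t+2n)$ has no idle slot and $Q_j(t+2n)\le\psi$ is therefore at most $C(\psi+1)/\sqrt n$. Choose $n$ of order $\psi^2$ so that this is at most $0.1$. By \eqref{eq:dens}, there is an integer $y$ of order $1/\ep$ with $\av{\ind{W<2y}}\le0.1$. Since $n=o(\ep^{-2})$, \eqref{eq:W} and Doob's inequality show that if $W(t)\ge2y$, then $W\ge y$ throughout $[t,t+2n)$ with probability $1-o(1)$.

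Combine these facts with Lemma~\ref{lem:idle}. On average over $t$, with probability at least $1/2$, the interval $[t,t+2n)$ has $W\ge y$ throughout and total waste at least $\gamma\ell$. Hence $2nu(y)\ge\gamma\ell$. The last term of \eqref{eq:lb} is then at least $yu(y)/\ep\ge\gamma\ell/(\ep\psi)^2=\gamma\psi$.

\emph{Equal weights.} Let $y_0=\lceil\ep^{-1/4}\rceil$. If $u(y_0)\ge\ep/4$, the last term of \eqref{eq:lb} is at least $y_0/4$, and we are done. Otherwise fix an integer $y\in[y_0,\ep^{-1/2}]$. Let $F(0)=0$, and let $F'$ be zero up to $3y$, one from $4y$ on, and linear in between. Then
\[
F(W+\Delta)-F(W)\le F'(W)\Delta+\tfrac Cy\ind{2y\le W\le5y}.
\]
The left side has a nonnegative time average. By \eqref{eq:W} and \eqref{eq:dens},
\begin{equation}\label{eq:occ}
\tfrac Cy\av{\ind{2y\le W\le5y}}\ge\ep(1-C\ep y)-u(y)\ge\ep/2.
\end{equation}

Let $n=\lfloor\theta_0y^2\rfloor$. By Doob's inequality, we can fix $\theta_0>0$ so small that each of the two martingales used below, $\sum\xi_s$ and its service part, stays within $y/8$ of its initial value for $n$ slots with probability at least $1/2$. Suppose that $2y\le W(t)\le5y$. We claim that, with probability at least $\gamma$, both of the following hold:
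\begin{itemize}
\item[(i)] $W\ge y$ throughout $[t,t+2n)$;
\item[(ii)] this interval has total waste above $y$, or it has an idle slot in its second half.
\end{itemize}

With probability at least $1/2$, the sum $\sum\xi_s$ stays within $y/8$ in the first half. If the waste in that half exceeds $y$, the same estimate for the second half proves the claim. Otherwise $W(t+n)\le7y$, and we start the saturated copy at $t+n$. Let $Z_i(s)$ be the centered number of arrivals at $s_i$ in its first $s$ slots. In the copy, $\sum\xi_s$ is the sum of $\sum_ic_iZ_i$ and a service part that is independent of the arrivals.

Condition on owners, actions, and outcomes for which the service part stays within $y/8$. This fixes each $Q_i(t+2n)-Z_i(n)$. If the waste of the copy, which comes only from dummy packets, is at most $y$, then \eqref{eq:W} gives an index $i$ with
\[
c_i\big(Q_i(t+2n)-Z_i(n)\big)\le9y.
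\]
If the waste is larger, take $i=1$. Consider the event
\[
c_iZ_i(n)<-9y,\qquad\max_{s\le n}\Big|\sum_lc_lZ_l(s)\Big|<y/8.
\]
Since $M\ge2$, it corresponds after diffusive scaling to a nonempty open set of paths. By Donsker's theorem and the full support of Brownian motion, it has probability at least $\gamma$. On this event, the copy either wastes more than $y$ or ends with a negative queue. The real system therefore achieves (ii), and it agrees with the copy up to the slot in which this first happens. After that slot, $\sum\xi_s$ moves by at most $y/8$ with probability at least $1/2$. Its total displacement is then at most $y/2+C$. Since $2n\ep\le C$, (i) holds and the claim follows.

By Lemma~\ref{lem:idle} and $y\ge\ell$, we may replace (ii) by a waste of at least $\gamma\ell$. Averaging over $t$ and using \eqref{eq:occ} gives $2nu(y)\ge\gamma\ell\ep y$, so $u(y)\ge\gamma\ell\ep/y$. Summing over $y\in[y_0,\ep^{-1/2}]$ in \eqref{eq:lb} completes the proof.
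\end{proof}

\section{Interference-Steering Cooperative Scheme}\label{sec:scheme}

By \eqref{eq:c}, interfering more with one source and less with another shifts backlog between them and leaves the drift of $W$ unchanged. The scheme in this section uses this freedom to keep all source queues nonempty while the workload is large.

\subsection{Operation of the Relay}

Time is divided into \emph{blocks} of $N$ slots. A \emph{mode} consists of a \emph{reserve} source $s_k$ and a vector $v$ with
\[
v_j=\pm\delta\quad(j\ne k),\qquad v_k=-\sum_{j\ne k}c_jv_j/c_k.
\]
By (A3), we can fix $\delta\in(0,1)$ so small that, in every mode, the equation $w_i(a_i-\alpha_i(a_i-g_i))=\lambda_i^*-v_i$ has a solution $\alpha_i\in[0,1]$ for each $i$. In a block with this mode, the relay listens if $R=0$ and sends a stored packet if $R=B$, where $B$ is a constant. Otherwise it sends a stored packet with probability $\alpha_i$ in a slot of $s_i$, and listens with the remaining probability. Thus $R\le B$ always.

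Let $\delta_0=\delta\min_ic_i/c_1$ and $\eta=\delta_0/100$. Let $D_i$ be the number of packets that leave $s_i$ in a block, which the relay observes. A block is \emph{safe} if every source holds at least $N$ packets at its start. A safe block that uses a mode has no waste.

\begin{lemma}\label{lem:block}
There are constants $B$ and $\gamma_0>0$ such that, if $B^2$ divides $N$, a safe block in any mode satisfies $|D_i-(\lambda_i^*-v_i)N|\le\eta N$ for all $i$, except with conditional probability at most $2Me^{-\gamma_0N}$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

We take $N$ to be the least multiple of $B^2$ for which this probability bound is at most $\eta$ (with sensing) or at most $\ep^3$ (without sensing). Hence $N$ has order $\ell$.

The relay operates in consecutive \emph{runs}. A run has a reserve $s_k$ and a target $z_j\in[0,\infty]$ for each $j\ne k$. If the run starts at $t_0$, the relay computes
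\[
X_j(t)=\lambda_j(t-t_0)-\#\{\text{departures from }s_j\text{ in }[t_0,t)\}.
\]
With $Z_j(t)$ the centered number of arrivals at $s_j$ in $[t_0,t)$,
\begin{equation}\label{eq:X}
Q_j(t)-Q_j(t_0)=X_j(t)+Z_j(t).
\end{equation}
A run obeys the following rules.
\begin{itemize}
\item It begins with $J$ \emph{jamming blocks}, in which the relay sends only dummy packets. The constant $J$ is fixed in Lemma~\ref{lem:run}.
\item It continues with \emph{steering blocks}, each using a random mode with reserve $s_k$. Independently for each $j\ne k$, the relay sets $v_j=+\delta$ with probability $2/3$ if $X_j<z_j$, and with probability $1/3$ otherwise.
\item It ends after the first steering block that raises an \emph{alarm}. With sensing, an alarm is raised if the block has an idle slot. Without sensing, it is raised if $D_i<(\lambda_i^*+\delta_0/2)N$ for some $i$ with $v_i\le-\delta_0$.
\end{itemize}

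The runs are grouped into \emph{epochs}, which are defined differently in the two cases.

\emph{Equal weights.} An epoch has two runs. The first has a uniformly chosen reserve $s_k$ and all targets infinite. Let $n$ be its length in slots. The second has any reserve other than $s_k$, the target $z_k=\delta n/64$, and all other targets zero. The first run measures the backlog by emptying one queue, and the second refills that queue to a comparable level.

\emph{Unequal weights.} Let $K$ be the least multiple of $N$ that is at least $(N/\ep^2)^{1/3}$. An epoch is one run, with a uniformly chosen reserve $s_k$. All targets equal $K$, except that if $k\ne1$, then $z_1$ is replaced by $\infty$ with probability $1/2$. Time is also divided into \emph{frames} of $K^2$ slots, and the current run is ended at the end of each frame. The runs with $z_1=\infty$ move work to $s_1$, where it takes the fewest packets.

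\subsection{Average Delay Characterization}

All probabilities below are conditional on the entire past. The first lemma shows that a nearly empty queue is soon noticed.

\begin{lemma}\label{lem:alarm}
Let $m=\lceil4/\delta_0\rceil$. From the start of any unsafe steering block, the run ends within $m$ blocks with probability at least $\gamma$. Hence the number of unsafe steering blocks in the rest of a run exceeds $q$ with probability at most $Ce^{-\gamma q}$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The next lemma describes a run that is not cut by the end of a frame.

\begin{lemma}\label{lem:run}
There are constants $J$, $C_0$, and $\theta\in(0,1/2)$ with the following property. Let $C_0N^2\le H\le1/\ep$ and $H'=H/(8Mc_1)$. Suppose that a run starts at $t_0$ with $Q_j(t_0)+z_j\ge H$ for all $j\ne k$. Put $t_1=t_0+JN$, and let $\tau$ be the first block boundary $t\ge t_1$ at which $Q_k(t)<N$ or $t-t_0\ge\theta H^2$. Then $\tau\le t_0+2\theta H^2$. With probability at least $1/4$, no alarm has been raised by time $\tau$, $|W(\tau)-W(t_0)|\le H'$, and for all $j\ne k$,
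\begin{align}
Q_j(\tau)-Q_j(t_0)&\ge\delta(\tau-t_1)/16&&\text{if }z_j=\infty,\label{eq:inf}\\
Q_j(\tau)-Q_j(t_0)&\in[-H',z_j+H']&&\text{if }z_j<\infty.\label{eq:fin}
\end{align}
If moreover
\begin{equation}\label{eq:res}
c_kQ_k(t_0)\ge H+\sum_{j\ne k}c_jz_j,
\end{equation}
then on this event the run lasts at least $\theta H^2$ slots.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

For equal weights, put $W_*=C_1N^2$ and $\kappa(x)=\min\{x,1/\ep\}$. For unequal weights, put $W_*=C_1K$ and $\kappa(x)=K$.

\begin{lemma}\label{lem:epoch}
There are $\theta_1,\gamma\in(0,1)$ such that the following holds for every large enough constant $C_1$. An epoch that starts with workload $x\ge W_*/2$ lasts at least $\theta_1\kappa(x)^2$ slots, or reaches the end of a frame, with probability at least $\gamma$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

\begin{lemma}\label{lem:conf}
For unequal weights, $\av{Q_j}\le CK$ for all $j\ne1$.
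\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

\begin{proposition}\label{prop:upper}
In either class, the scheme is stable and satisfies $L\le\sigma^2/(2c_1\ep)+C\psi$.
\end{proposition}
\begin{proof}
We cover the times of large workload by disjoint \emph{windows}. A window opens at the first block boundary, at or after the close of the previous window, at which $W\ge W_*$. Let $x$ be the workload there. The window closes at the first boundary at which $W\notin[x/2,2x]$ or at least $\theta_2\kappa(x)^2$ slots have passed. Here $\theta_2\le\theta_1/16$ is a small constant, and $C_1$ is chosen large afterwards. A window then lasts at most $2\theta_2\kappa(x)^2$ slots, and $x/4\le W\le3x$ inside it. Outside the windows, $W\le2W_*$.

A window contains at most one frame end. By Lemma~\ref{lem:epoch}, each epoch that starts in it reaches the close of the window, or the frame end, with probability at least $\gamma$. Hence the expected number of runs that meet the window is at most $C$. Waste occurs only in jamming blocks and unsafe blocks. By Lemma~\ref{lem:alarm}, the expected waste in the window is at most $CN$, so the expected sum of $W(t)U_t$ over it is at most $CNx$.

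Since $\kappa(x)\le\min\{x,1/\ep\}$, the term $-\ep$ in \eqref{eq:W} contributes at most $x/8$ in absolute value during the window. The window can therefore close early only if the waste or $|\sum\xi_s|$ exceeds $x/8$. By the Markov and Doob inequalities, this has probability at most $CN/x+C\theta_2\le1/2$. Define
\[
\phi(W)=\begin{cases}(1+W)^{-1}+\ep^2W,&\text{equal weights},\\ W/K^2,&\text{unequal weights.}\end{cases}
\]
Inside the window $\phi(W)\ge\gamma x/\kappa(x)^2$, so the expected sum of $\phi(W(t))$ over it is at least $\gamma x$. Adding up the windows that open before time $n$ gives
\begin{align}
\sum_{t<n}\E[W(t)U_t]\le{}&2W_*\sum_{t<n}\E U_t+CN\sum_{t<n}\E\phi(W(t))\nonumber\\
&+C_\ep(1+\E W(n)).\label{eq:WU}
\end{align}
The last term, in which $C_\ep$ may depend on $\ep$, covers the part of the last window after time $n$.

By \eqref{eq:W}, we have $\sum_{t<n}\E U_t=n\ep+\E W(n)$ and
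\begin{equation}\label{eq:quad}
\E W(n)^2=\sum_{t<n}\E\big[2W(t)(U_t-\ep)+\Delta_t^2\big].
\end{equation}
Both $N\ep^2$ and $N/K^2$ are $o(\ep)$. Substituting \eqref{eq:WU} in \eqref{eq:quad} therefore gives
\[
\E W(n)^2+\ep\sum_{t<n}\E W(t)\le C_\ep(n+\E W(n)).
\]
Hence $\E W(n)=O(\sqrt n)$, the scheme is stable, and Lemma~\ref{lem:work} applies. The same substitution now yields
\[
2\ep\av{W}\le\sigma^2+C\ep W_*+CN\av{\phi(W)}.
\]
By \eqref{eq:dens}, $\av{(1+W)^{-1}}\le C\ep\log(1/\ep)$. It follows first that $\av{W}\le C/\ep$. It then follows that $\av{W}-\sigma^2/(2\ep)$ is at most $C(N^2+N\log(1/\ep))$ for equal weights, and at most $C(K+N/(K\ep)^2)$ for unequal weights. Both bounds are $O(\psi)$.

Finally, the backlog is at most $W/c_1+B$ for equal weights. For unequal weights it is at most $W/c_1+B+\sum_{j\ne1}Q_j$, and Lemma~\ref{lem:conf} applies. The bounds hold for every ultrafilter, so they hold for $L$.
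\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the leading coefficients for a symmetric network with independent Rayleigh fading and a rate of $1$ bit/s/Hz. The mean signal-to-noise ratio is $2$ on the direct links and $10$ on the links to and from the relay. The destination decodes two packets jointly when the rates lie in the multiple-access region. Otherwise, it tries to decode each while treating the other as noise. Direct integration gives $d_i=0.607$, $T_i=0.356$, $f=0.905$, $g_i=0.583$, $h_i=0.878$, and $b_i=0.538$. Thus $c_i=3.25$ and $r_i=2.77$, and (A1)--(A3) hold with $\sum_i\lambda_i^*=0.853$.

\begin{table}[h]
\centering
\caption{Limiting coefficient of $1/\ep$ in the average backlog}
\label{tab:num}
\begin{tabular}{lcccc}
\hline
$M$&2&4&8&16\\ \hline
Steering, with or without sensing&0.98&1.27&1.42&1.50\\
SBC and DBC, lower bound \eqref{eq:fixed}&2.14&5.88&13.36&28.31\\ \hline
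\end{tabular}
\end{table}

Table~\ref{tab:num} is computed from \eqref{eq:sigma} and \eqref{eq:fixed}, without simulation. With eight sources and $\ep$ small enough, SBC has more than nine times the delay of a steering relay that never senses. Our constants are not optimized, and the table makes no claim about moderate loads.

\section{Sensing at the Relay Versus Acknowledgements From the Destination}\label{sec:main}

We can now state how much delay the sensor saves. Let $L_{\rm SB}$ and $L_{\rm DB}$ be the infima of $L$ over all sensing-based and all decision-based policies, respectively, and put $L_0=\sigma^2/(2c_1\ep)$.

\begin{theorem}\label{thm:main}
Let $M\ge2$, assume (A1)--(A3), and let $\ep\to0$. If $c_1=\dots=c_M$, then
\begin{align*}
L_{\rm SB}-L_0&=\Theta\big(\log(1/\ep)\big),\\
L_{\rm DB}-L_0&=\Theta\big(\log^2(1/\ep)\big).
\end{align*}
Otherwise,
\begin{align*}
L_{\rm SB}-L_0&=\Theta\big(\ep^{-2/3}\big),\\
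L_{\rm DB}-L_0&=\Theta\big(\ep^{-2/3}\log^{1/3}(1/\ep)\big).
\end{align*}
All four differences are positive, and their orders are achieved with a relay buffer whose size does not depend on $\ep$. Even a policy that observes all queue lengths has $L\ge L_0-C$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:lower} and~\ref{prop:upper} with \eqref{eq:psi} and \eqref{eq:ulb}.
\end{proof}

The delay saved by sensing therefore has order $\log^2(1/\ep)$ for equal weights and $\ep^{-2/3}\log^{1/3}(1/\ep)$ for unequal weights. It grows without bound, but it is a vanishing fraction of the total delay.

The unbounded saving needs at least two sources. For $M=1$, Lemma~\ref{lem:work} still holds. Let the relay send a stored packet whenever it has one, and listen otherwise. Then $R\le1$, and waste occurs only when $W\le1$. Hence \eqref{eq:quad} gives $L\le L_0+C$ without sensing, and by \eqref{eq:ulb} sensing saves at most a constant.

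\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), we have determined the leading term of the minimum heavy-traffic delay of a shared relay, and the order of the second term, with and without sensing. Interference lets the relay pool the TDMA queues, and acknowledgements alone suffice to do so. Sensing affects only the second term, because a relay without it loses a logarithmic number of slots in discovering an empty queue. We have not determined the constants of the second terms. Sources that violate \eqref{eq:tol} and unknown arrival rates also remain open.

\section*{Appendix A\\Proof of Lemma~\ref{lem:work}}

The function $\E W(t)$ is Lipschitz, starts at zero, and has bounded time averages. Hence $(\E W(n))^2\le C\sum_{t\le n}\E W(t)=O(n)$, and $\E W(n)/n\to0$. Now \eqref{eq:W} gives $\av{U}=\ep$, so the slots with nonzero waste have frequency at most $C\ep$.

Among the slots without waste, let $x_i$ and $x_i'$ be the overall frequencies of those owned by $s_i$ in which the relay listens and transmits, respectively. Counting slots and departures gives
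\[
x_i+x_i'=w_i+O(\ep),\qquad a_ix_i+g_ix_i'=\lambda_i+O(\ep).
\]
Thus $x_i'=w_i\alpha_i^*+O(\ep)$ and $x_i=w_i(1-\alpha_i^*)+O(\ep)$. In such a slot, the conditional law of $\Delta_t$ depends only on the owner, the action, and the arrival rates. Averaging its second moment gives $\sigma^2+O(\ep)$, which proves \eqref{eq:flow}.

Let $\bar\Delta$ be a constant bound on $|\Delta_t|$. Define $G$ on the real line by $G''=1$ on $[y-\bar\Delta,y+1+\bar\Delta]$, $G''=0$ elsewhere, and $G=0$ to the right of this interval. Then $-C\le G'\le0$, $G$ is bounded on $[0,\infty)$, and
\[
G(W+\Delta)-G(W)\ge G'(W)\Delta+\tfrac12\Delta^2\ind{y\le W\le y+1}.
\]
The left side has time average zero. Also $\av{G'(W)\Delta}=\av{G'(W)(U-\ep)}\ge-C\ep$. The arrivals make the conditional mean of $\Delta_t^2$ at least $\gamma$, and \eqref{eq:dens} follows.

Finally, let $H$ be a large integer, and let $F(0)=0$ and $F'(W)=\min\{W,H\}$. Then
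\[
F(W+\Delta)-F(W)\ge F'(W)\Delta+\tfrac12\Delta^2\ind{W\le H-\bar\Delta}.
\]
The left side has time average zero because $0\le F(W)\le HW$. Using $F'(W)\ge\sum_{y=1}^H\ind{W\ge y}$ and Markov's inequality, we obtain
\[
\ep\av{W}\ge\sum_{y=1}^Hu(y)+\frac{\av{\Delta^2}}2-\frac{C\av{W}}{H-\bar\Delta}.
\]
Letting $H\to\infty$ proves \eqref{eq:lb}.

\section*{Appendix B\\Proof of Lemma~\ref{lem:idle}}

One idle slot wastes at least $\gamma$, which settles the sensing-based case. For a decision-based policy, let $P$ and $P'$ be the laws on $[t,t+2n)$ of the real system and of the saturated copy started at $t$. A trajectory lists the owners, actions, outcomes, and arrivals. Its probabilities under $P$ and $P'$ have the same factors, except for the outcomes of idle slots. By (A1), every outcome that is possible in an idle slot has probability at least some constant $p_0\in(0,1)$ in a busy slot with the same owner and action. Hence a trajectory with $I$ idle slots satisfies $P\le p_0^{-I}P'$.

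If a real trajectory has an idle slot in the second half, then for some $i$,
\begin{equation}\label{eq:min}
\min_{t+n\le s<t+2n}Q_i(s)=0.
\end{equation}
Under $P'$, condition on everything except the arrivals at $s_i$ in the first half. The minimum in \eqref{eq:min} is then a constant plus a binomial variable with parameters $n$ and $\lambda_i$. It equals zero with probability at most $C/\sqrt n$.

Therefore, under $P$, the event that the second half has an idle slot and $I\le\log n/(4\log(1/p_0))$ has probability at most $Cn^{-1/4}$. Since $\log n\ge\ell/3$, the lemma follows.

\section*{Appendix C\\Proofs of Lemmas~\ref{lem:block} and~\ref{lem:alarm}}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
No source is empty at the start of any slot of a safe block. When $0<R<B$, the drift of $R$ is
\[
\sum_iw_i\big((1-\alpha_i)T_i-\alpha_ih_i\big)=\sum_ic_i(\lambda_i^*-v_i)-\bar r=0.
\]
Let $p=\min_i\min\{T_i,h_i\}$. The drift of $R^2$ is at most $1$ when $R<B$ and at most $-pB$ when $R=B$. Over $B^2$ slots, the expected number of slots with $R=B$ is therefore at most $2B/p$. The same argument with $(B-R)^2$ gives this bound for $R=0$.

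When $0<R<B$, a packet leaves $s_i$ with probability $\lambda_i^*-v_i$. Choose an integer $B\ge8/(p\eta)$. Then the conditional expected number of departures in each group of $B^2$ slots is within $\eta B^2/2$ of $(\lambda_i^*-v_i)B^2$. The Azuma--Hoeffding inequality over the $N/B^2$ groups completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
Let $Q_i<N$. With sensing, $N$ is a constant. With probability at least $(w_i(1-\lambda_i^*)g_i)^N$, source $s_i$ owns every slot of the block, receives no packet, and succeeds in every transmission. The block then has an idle slot.

Without sensing, some choice of signs gives $v_i\le-\delta_0$: take $v_i=-\delta$ if $i\ne k$, and all signs positive if $i=k$. Generate the signs from independent uniform variables. With probability at least $3^{-Mm}$, these variables force that choice for $m$ blocks, whatever the history. Independently, by Markov's inequality, fewer than $(\lambda_i^*+\delta_0/4)mN$ packets arrive at $s_i$ with probability at least $\gamma$. On both events, fewer than
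\[
N+(\lambda_i^*+\delta_0/4)mN\le(\lambda_i^*+\delta_0/2)mN
\]
packets can leave $s_i$, so one of the $m$ blocks raises an alarm. The tail bound follows by repeating the argument.
\end{proof}

\section*{Appendix D\\Proofs of Lemmas~\ref{lem:run} and~\ref{lem:epoch}}

We first record a tracking property. In a safe steering block, $X_j$ changes by at most $N$. By Lemma~\ref{lem:block}, its mean change given the mode is within $6\eta N$ of $v_jN$. Averaging over the mode, its drift is at least $\delta N/4$ in the direction of $z_j$, meaning upward if $X_j<z_j$ and downward otherwise.

A \emph{stretch} for $j$ is a sequence of consecutive safe steering blocks of one run in which this direction does not change. Hoeffding's lemma and the maximal inequality for the resulting exponential supermartingale give the following. From any block boundary, except with probability $e^{-\gamma q}$:
\begin{itemize}
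\item[(T$_q$)] over every stretch that starts there, $X_j$ moves in the direction of $z_j$ by at least $\delta s/8-qN$, where $s$ is the length of the stretch in slots.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
We choose the constants in the order shown, so that each of the following five events fails with probability at most $1/8$. The index $j$ ranges over all $j\ne k$.
\begin{enumerate}
\item (T$_{q_0}$) holds from $t_1$, and $Z_j(t)-Z_j(t_1)\ge-\delta(t-t_1)/16-q_0N$ for all $t\ge t_1$. By the same maximal inequality, a large constant $q_0$ suffices.
\item $Q_j(t_1)\ge Q_j(t_0)+(2q_0+1)N$. Jamming limits the departure probability to $w_jg_j\le\lambda_j-\gamma$. By Chebyshev's inequality, a large $J$ suffices.
\item $|Z_j(t)|$ and $|\sum_{t_0\le s<t}\xi_s|$ are at most $H'/4$ for $t\le t_0+2\theta H^2$. By Doob's inequality, a small $\theta$ suffices. We also require $2\theta H\le H'/4$, so that $2\theta H^2\ep\le H'/4$.
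\item (T$_q$), with $q=H'/(4N)$, holds from every boundary in $[t_1,t_0+2\theta H^2]$. Since $H/N\ge\sqrt{C_0H}$, a union bound shows that a large $C_0$ suffices.
\item No safe steering block in this interval raises an alarm. With sensing this is certain. Without sensing, by Lemma~\ref{lem:block}, it fails with probability at most $H^2\ep^3\le\ep$.
\end{enumerate}
We take $C_0$ large enough that $JN$, $B$, and the waste of the jamming blocks are each at most $H'/4$, and that $JN\le\theta H^2$. This gives $\tau\le t_0+2\theta H^2$.

Assume all five events. Let $\tau'$ be the first boundary from $t_1$ on at which $\tau$ is reached or some source holds fewer than $N$ packets. All steering blocks before $\tau'$ are safe, so none raises an alarm. Let $t\in[t_1,\tau']$ be a boundary.

If $X_j<z_j$ at every boundary in $[t_1,t]$, then events 1 and 2 and \eqref{eq:X} give
\[
Q_j(t)\ge Q_j(t_0)+N+\delta(t-t_1)/16.
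\]
Otherwise, consider the last boundary up to $t$ at which the direction changed, or $t_1$ if it never changed. At that boundary $|X_j-z_j|\le JN$. In the second case this holds because $0\le z_j\le X_j(t_1)\le JN$. Event 4 then gives $|X_j(t)-z_j|\le H'/2$. By event 3,
\[
|Q_j(t)-Q_j(t_0)-z_j|\le H',
\]
and in particular $Q_j(t)\ge H-H'\ge N$.

In both cases $Q_j(t)\ge N$ and $Q_j(t)-Q_j(t_0)\in[-H',z_j+H']$. Hence $\tau'=\tau$, and \eqref{eq:inf} and \eqref{eq:fin} hold. Waste occurs only in the jamming blocks, so \eqref{eq:W} and event 3 give $|W(\tau)-W(t_0)|\le H'$.

Under \eqref{eq:res}, the definition of $W$ and \eqref{eq:fin} give
\[
c_kQ_k(\tau)\ge H-B-Mc_1H'\ge c_kN.
\]
Therefore $\tau-t_0\ge\theta H^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Consider unequal weights first. With probability at least $1/(2M)$, the reserve maximizes $c_kQ_k$ and all targets equal $K$. Then $c_kQ_k\ge(x-B)/M$, so \eqref{eq:res} holds with $H=K$ when $C_1$ is large. Lemma~\ref{lem:run} gives the result.

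Now consider equal weights. With probability at least $1/M$, the first reserve has the longest queue, so $Q_k(t_0)\ge\gamma\kappa(x)$. Apply Lemma~\ref{lem:run} with $H=1/\ep$, and assume its event. If $\tau-t_0\ge\theta/\ep^2$, we are done. Otherwise $Q_k(\tau)<N$, and by Lemma~\ref{lem:alarm} the run ends within $m$ more blocks with probability at least $\gamma$.

At most one packet leaves $s_k$ per slot, so for large $C_1$ the length of this run satisfies $n\ge\gamma\kappa(x)$. By \eqref{eq:inf}, every $j\ne k$ ends the run with
\[
Q_j\ge\delta\big(n-(J+m)N\big)/16-mN\ge\delta n/32.
\]
Put $H=\min\{\delta n/64,1/\ep\}$, so that $H\ge\gamma\kappa(x)\ge C_0N^2$ for large $C_1$. Since $c_1>1$, the second run satisfies all hypotheses of Lemma~\ref{lem:run}, including \eqref{eq:res}. It lasts at least $\theta H^2$ slots with probability at least $1/4$.
\end{proof}

\section*{Appendix E\\Proof of Lemma~\ref{lem:conf}}

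Fix $j\ne1$ and a frame, and condition on the past at its start. Let $Y$ and $Y'$ be the values of $Q_j$ at the start and at the end of the frame.

First, we bound the rise of $Q_j$. Put $q=\sqrt{K/N}$. Let $\mathcal G$ be the event that every run in the frame has at most $q$ unsafe steering blocks, and that (T$_q$) holds from every boundary for every source other than the current reserve. By Lemma~\ref{lem:alarm} and a union bound, $\mathcal G$ fails with probability at most $CK^2e^{-\gamma q}\le K^{-2}$.

On $\mathcal G$, consider consecutive blocks of one run in which the direction for a source $s_l$ does not change. They consist of at most $J+q$ jamming or unsafe blocks and at most $q+1$ stretches. During them, $X_l$ moves against that direction by at most $(J+q)N+(q+1)qN\le CK$. Thus $|X_l|\le CK$ throughout a run with $z_l=K$. In a run with $z_1=\infty$, $X_1$ falls by at most $CK$ between any two times. The waste of each run is also at most $CK$.

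Let $\Xi$ be the largest oscillation, over the frame, of $\sum\xi_s$ and of the centered arrival processes. By the maximal Azuma--Hoeffding inequality, $\E\Xi^4\le CK^4$. On $\mathcal G$, the queue $Q_j$ rises by at most $C(K+\Xi)$ between any two times of one run. If $s_j$ is not the reserve, this follows from \eqref{eq:X}. If it is the reserve, then $W$ rises, and each other queue falls, by at most $C(K+\Xi)$, which gives the same bound.

Let $\nu$ be the number of runs in the frame that start with $W\ge W_*/2$. By Lemma~\ref{lem:epoch}, each of them lasts $\theta_1K^2$ slots or ends the frame with probability at least $\gamma$. At most $1+1/\theta_1$ runs can do so, and hence $\E\nu^4\le C$. Every other run starts with $Q_j\le C_2K$, for a constant $C_2\ge1$. For times $s\le t$ in the frame, start from the last such run that begins in $(s,t]$, or from $s$ if there is none. This gives
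\begin{equation}\label{eq:rise}
Q_j(t)\le\max\{Q_j(s),C_2K\}+V,
\end{equation}
where $V=C(\nu+1)(K+\Xi)$ on $\mathcal G$ and $V=K^2$ otherwise. By the Cauchy--Schwarz inequality, $\E V^2\le CK^2$.

Next, we show that $Q_j$ is often drained. Let $\mathcal E$ be the event that the first run of the frame has reserve $s_j$ and $z_1=\infty$, and that the conclusions of Lemma~\ref{lem:run} hold with $H=K$. Its probability is at least $1/(8M)$, and $\tau$ lies inside the frame because $2\theta<1$. On $\mathcal E$, either $Q_j(\tau)<N$ or $\tau-t_0\ge\theta K^2$. In the second case, $Q_1$ gains at least $\gamma K^2$, while $W$ rises and the remaining queues fall by at most $CK$. Hence $Q_j(\tau)\le Y-\gamma K^2$. For any constant $\Gamma$ and small $\ep$, \eqref{eq:rise} therefore gives
\[
Y'\le\max\{Y-\Gamma K\mathbf 1_{\mathcal E},\,C_2K\}+V.
\]
Choose $\Gamma$ so that $\Gamma K/(8M)\ge\E V+K$. Squaring and taking expectations yields
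\[
\E(Y')^2\le Y^2-2KY+CK^2
\]
when $Y\ge(\Gamma+C_2)K$. The same inequality holds for smaller $Y$ after increasing $C$. Summing over frames shows that the average of $\E Y$ is at most $CK$. By \eqref{eq:rise}, the same order of bound holds for the time average of $\E Q_j$.

\end{document}
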